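# A NECESSARY AND SUFFICIENT CONDITION FOR ASYMPTOTIC NORMALITY OF KERNEL ESTIMATORS OF THE MODE

Claude

*Autonomous unpublished manuscript*

The mode of a density on $\mathbb R^d$ is estimated by maximizing a kernel density estimate with kernel $K$ and bandwidth $a_n$. Suppose that the density is smooth with a unique nondegenerate mode, that $K$ is bounded and meets mild oscillation and tail conditions which allow jumps and cusps, and that $a_n$ is nonincreasing with $a_n^2\log n\to0$ and $\liminf na_n^{d+4}>0$. The estimator is shown to be asymptotically normal if and only if $na_n^{d+4}\to\infty$ and $\int_{|u|\le R}|u|^2|k(u)|^2du$ varies slowly in $R$, where $k$ is the Fourier transform of $K$. For $d>1$, normality means that all subsequential limits are normal, possibly singular. When $na_n^{d+4}\to\infty$, the classical rate is attained exactly when this integral is bounded. The semicircle kernel gives a normal limit at a logarithmically slower rate, and a certain continuous unimodal kernel gives no limit law at all.

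*Key words and phrases.* Location of the maximum, slow variation, Gaussian field, nonsmooth kernel.

## 1. Introduction

The mode $\theta$ of a density $f$ cannot be estimated without some smoothing, and the manner of smoothing remains visible in the limit law. Given independent observations $X_1,\dots,X_n$ from $f$ on $\mathbb R^d$, Parzen (1962) estimated $\theta$ by maximizing the estimate of Rosenblatt (1956),

$$f_n(t)=\frac1{na^d}\sum_{i=1}^nK\Big(\frac{t-X_i}{a}\Big),\qquad a=a_n>0.$$

In this paper $\theta_n$ is any random vector with

$$f_n(\theta_n)\ge\sup_tf_n(t)-(na^d)^{-1}.\tag{1.1}$$

Exact maximizers qualify, and the slack accommodates discontinuous kernels. The starting point is the following result of Eddy (1980, Theorem 2.1 and Corollary 2.2).

**THEOREM 1.1 (Eddy).** *Let $d=1$ and $p\ge2$. Suppose that $K$ is bounded and absolutely continuous, $K'$ is bounded, $\int K=1$, and $\int(1+|x|)K'(x)^2dx<\infty$. Suppose that the moments of $K$ exist up to order $p+1$ and vanish for orders $1,\dots,p-1$. Let $f$ and its first $p+2$ derivatives be bounded, with $f''(\theta)\ne0$. If $na^5\to\infty$ and $na^{2p+3}$ has a finite limit, then the maximizer $\theta_n$ of $f_n$ is such that $(na^3)^{1/2}(\theta_n-\theta)$ has a normal limit with variance $f(\theta)f''(\theta)^{-2}\int K'^2$.*

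Eddy (1982) showed that the local Gaussian limit of $f_n$ reflects the smoothness of the kernel. Mean-square differentiable kernels give a normal maximizer, and kernels with jumps give the law found by Chernoff (1964). Kim and Pollard (1990) developed a general theory for limits of the second type.

For smooth kernels, Romano (1988) localized the assumptions on $f$ and allowed random bandwidths, Grund and Hall (1995) treated moments, and Mokkadem and Pelletier (2003) treated $d>1$. The multivariate theorem of Yamasaki and Tanaka (2023) still needs two derivatives of $K$, and they point out that it does not cover their own optimal kernel.

These limit theorems give sufficient conditions. They do not say which kernels produce a normal limit. Eddy (1980) regarded his conditions on $K'$ as nearly the weakest possible. It will be seen that $\int K'^2<\infty$ is necessary for his *rate* but not for *normality*.

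Section 2 gives the exact condition for normality in every dimension, under the assumptions summarized in the abstract. The main new part is necessity, which is proved against all centerings and scalings and without assuming any regular behavior of $K$ at small scales. It rests on two facts. First, every admissible kernel has arbitrarily small scales at which $f_n$ has a continuous Gaussian limit. Second, a Gaussian field with stationary increments, minus a paraboloid, has a normally distributed maximizer only when the field is linear. Section 3 compares particular kernels, and Sections 4–6 contain the remaining proofs.

## 2. Asymptotic normality of $\theta_n$

Let $\Omega_\eta(x)$ be the oscillation of $K$ on the open cube $\{y:|y-x|_\infty<\eta\}$. Let $H^1$ be the space of square integrable functions with square integrable weak gradient. The conditions on the kernel are:

(2.1) $K$ is bounded and integrable, and $\int K=1$.

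(2.2) For some $r\ge2$ and $\kappa>0$, $\int\Omega_\eta^r\le C\eta^\kappa$ for $0<\eta\le1$.

(2.3) Outside some ball, $K$ coincides with a function $G\in H^1$.

The conditions on the density are:

(2.4) $f$ is uniformly continuous, has a unique maximizer $\theta$, and is $C^2$ near $\theta$, with $A=-\nabla^2f(\theta)$ positive definite.

(2.5) Either $K$ has bounded support, or the first and second derivatives of $f$ are bounded and continuous on $\mathbb R^d$.

With $\lambda=\lambda_n=(na^{d+4})^{1/2}$, the conditions on the bandwidth are:

(2.6) $a^2\log n\to0$ and $\liminf\lambda_n>0$.

(2.7) $\sup_na_{n+1}/a_n<\infty$.

Condition (2.7) holds for every nonincreasing sequence and is used only for converse statements. Under (2.1)–(2.6), $Ef_n$ has a unique maximizer $\mu_n$ for large $n$, and $\mu_n\to\theta$ (Section 4).

Put $k(u)=\int e^{iu\cdot x}K(x)dx$ and $F(du)=(2\pi)^{-d}|k(u)|^2du$. By Plancherel's theorem the mean-square modulus $\omega$ of $K$ satisfies

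$$\omega^2(t)=\int[K(x+t)-K(x)]^2dx=2\int(1-\cos t\cdot u)\,F(du).\tag{2.8}$$

For a scale $\delta=\delta_n>0$ define

$$Z_n(t)=\frac{f_n(\mu_n+a\delta t)-f_n(\mu_n)}{(a\delta)^2},\qquad\gamma_n(t)=\frac{\omega^2(\delta t)}{\lambda^2\delta^4}.$$

Write $W_\gamma$ for the continuous centered Gaussian field with $W_\gamma(0)=0$ and $E[W_\gamma(t)-W_\gamma(s)]^2=\gamma(t-s)$. Write $M(Z)$ for the maximizer of a function $Z$.

**THEOREM 2.1.** *Assume (2.1)–(2.6). Let $\delta_n$ be bounded, let $\gamma_n\to\gamma$ pointwise, and suppose that for some $\beta\in(0,1]$*

$$\gamma_n(t)\le C|t|^{2\beta},\qquad|t|\le1,\ n\ge1.\tag{2.9}$$

*Then $Z_n$ converges weakly, in the topology of uniform convergence on bounded sets, to*

$$Z(t)=f(\theta)^{1/2}W_\gamma(t)-\tfrac12t\cdot At,$$

*and $(\theta_n-\mu_n)/(a\delta)\to_DM(Z)$. The same is true along any subsequence on which the hypotheses hold.*

Call $\theta_n$ *asymptotically normal* if, for some $c_n\in\mathbb R^d$ and $s_n>0$, every subsequence of $(\theta_n-c_n)/s_n$ has a further subsequence converging to a normal law other than a point mass. This is implied by $B_n^{-1}(\theta_n-c_n)\to_D\mathcal N(0,I)$ for any invertible matrices $B_n$, on taking $s_n=\|B_n\|$. Define

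$$V(R)=\int_{|u|\le R}uu^{\mathsf T}F(du),\qquad v(R)=\operatorname{tr}V(R).$$

The function $R^2v(R)$ increases continuously and strictly from $0$ to $\infty$. Let $R_n$ be the solution of $R^2v(R)=na^{d+4}$, and put $Q_n=V(R_n)/v(R_n)$. The main result is

**THEOREM 2.2.** *Assume (2.1)–(2.7). Then $\theta_n$ is asymptotically normal if and only if*

$$na^{d+4}\to\infty\qquad\text{and}\qquad\lim_{R\to\infty}\frac{v(2R)}{v(R)}=1.\tag{2.10}$$

*If (2.10) holds then, with or without (2.7), the Prokhorov distance between the law of*

$$\Big(\frac{na^{d+2}}{v(R_n)}\Big)^{1/2}(\theta_n-\mu_n)$$

*and $\mathcal N(0,f(\theta)A^{-1}Q_nA^{-1})$ tends to zero.*

If $d=1$, or if $K$ is spherically symmetric, then $Q_n=I/d$. In those cases (2.10) is equivalent to ordinary convergence to a nonsingular normal law. For $d=1$, the condition on $v$ is the classical criterion for the probability density proportional to $|k|^2$ to lie in the domain of attraction of the normal law (Feller (1971), Section XVII.5).

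The classical rate and the bias are settled by the next result.

**COROLLARY 2.3.** *Assume (2.1)–(2.6) and $na^{d+4}\to\infty$.*

(a) *If $K\in H^1$ and $V=\int\nabla K\,\nabla K^{\mathsf T}$, then*

$$(na^{d+2})^{1/2}(\theta_n-\mu_n)\to_D\mathcal N(0,f(\theta)A^{-1}VA^{-1}).$$

(b) *If $K\notin H^1$ and (2.7) holds, then $(na^{d+2})^{1/2}(\theta_n-c_n)$ is not tight for any choice of $c_n$.*

(c) *Let $p\ge2$ and $\int|y|^p|K(y)|dy<\infty$, and let the moments of $K$ of orders $1,\dots,p-1$ vanish. Let $f$ be $C^{p+1}$ near $\theta$. If $K$ has unbounded support, let the derivatives of $f$ up to order $p+1$ be bounded and continuous everywhere. Then $\mu_n-\theta=a^p(b+o(1))$, where*

$$b=\frac{(-1)^p}{p!}A^{-1}\int K(y)\,(y\cdot\nabla)^p\nabla f(\theta)\,dy.$$

PROOF. For (a), $V(R)\to V\neq0$ by Plancherel's theorem, so Theorem 2.2 applies. Part (b) is proved at the end of Section 5.

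For (c), expand the integrand in $\nabla Ef_n(\theta)=\int K(y)\nabla f(\theta-ay)dy$ to order $p$. Dominated convergence gives $\nabla Ef_n(\theta)=a^p(Ab+o(1))$. The first step of Section 4 gives $0=\nabla Ef_n(\mu_n)=\nabla Ef_n(\theta)-(A+o(1))(\mu_n-\theta)$, and (c) follows. ∎

It remains to compare the assumptions with those of Theorem 1.1. For $d=1$ and $K\in H^1$, Schwarz's inequality gives $\int\Omega_\eta^2\le4\eta^2\int K'^2$, so (2.2) and (2.3) are automatic. Parts (a) and (c) therefore contain Theorem 1.1, with the mode understood to be unique. They do not need boundedness of $K'$, the weight $|x|$, the moment of order $p+1$, or the derivative of order $p+2$.

For $d=1$ one finds $b=(-1)^{p+1}f^{(p+1)}(\theta)\int x^pK(x)dx\,/\,(p!f''(\theta))$. The mean printed in Eddy (1980) has the opposite sign, because $\int x^pK(-x)dx$ is evaluated there with the factor $(-1)^{p+1}$.

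Conditions (2.2) and (2.3) also hold for compactly supported Hölder kernels, for normalized indicators of convex bodies, and for compactly supported kernels of bounded variation on the line. In particular, part (a) covers the Epanechnikov kernel and the optimal kernels of Yamasaki and Tanaka (2023) in every dimension.

Nothing is claimed about random bandwidths, convergence of moments, or the case $\liminf na^{d+4}=0$.

## 3. Choice of the kernel

Throughout this section (2.4), (2.6) and (2.7) hold and $\lambda\to\infty$. Eddy (1980, Section 3) minimized $\int K'^2$ over absolutely continuous kernels. Corollary 2.3(b) shows that the rougher kernels admitted here cannot compete, since they lose in the rate.

The loss can be seen in the family

$$K_\alpha(x)\propto(1-|x|^2)^\alpha\,1\{|x|<1\},\qquad\alpha\ge0.$$

With $\nu=\alpha+d/2$, the transform is $k(u)=\Gamma(\nu+1)(2/|u|)^\nu J_\nu(|u|)$. Hence

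$$F(du)=C_\alpha|u|^{-d-2\alpha-1}j(|u|)\,du,\qquad C_\alpha=\frac{4^\nu\Gamma(\nu+1)^2}{\pi(2\pi)^d},$$

where $j(x)=\pi xJ_\nu(x)^2$ is bounded and equals $1+\sin(2x-\nu\pi)+O(1/x)$. Integration gives the second column of Table 3.1. The first two rows then follow from Theorem 2.2.

For $\alpha<\frac12$, rescaling $u$ in (2.8) and applying the Riemann–Lebesgue lemma gives $\omega^2(t)\sim L|t|^{2\alpha+1}$ as $t\to0$, with $L>0$. Theorem 2.1 applies with $\delta=(L/\lambda^2)^{1/(3-2\alpha)}$ and $\gamma(t)=|t|^{2\alpha+1}$.

**TABLE 3.1.** *The kernels $K_\alpha$*

| $\alpha$ | order of $v(R)$ | order of $\theta_n-\mu_n$ | limit law |
|---|---|---|---|
| $\alpha>\frac12$ | $1$ | $(na^{d+2})^{-1/2}$ | normal |
| $\alpha=\frac12$ | $\log R$ | $(na^{d+2}/\log\lambda)^{-1/2}$ | normal |
| $\alpha<\frac12$ | $R^{1-2\alpha}$ | $a(na^{d+4})^{-1/(3-2\alpha)}$ | not normal; $M(Z)$ with $W_\gamma$ fractional Brownian of index $\alpha+\frac12$ |

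The last row is the type of limit studied by Eddy (1982), and no novelty is claimed for its form. Similar transitions are familiar in likelihood theory for densities with cusps (Prakasa Rao (1968); Ibragimov and Has'minskii (1981)).

For the semicircle kernel $(2/\pi)(1-x^2)_+^{1/2}$ on the line, $v(R)\sim4\pi^{-2}\log R$ and $\log R_n\sim\frac12\log(na^5)$. Although $\int K'^2=\infty$,

$$\Big(\frac{na^3}{\log(na^5)}\Big)^{1/2}(\theta_n-\mu_n)\to_D\mathcal N\Big(0,\frac{2f(\theta)}{\pi^2f''(\theta)^2}\Big).$$

When (2.10) fails there need not be any limit law.

**THEOREM 3.1.** *Let $d=1$. There is a symmetric, unimodal, Hölder continuous probability density $K$ of bounded support with the following property. Under (2.4), (2.6), (2.7) and $na^5\to\infty$, no sequence $(\theta_n-c_n)/s_n$ has a nondegenerate limit law.*

PROOF. Let $K_*(x)=(1-|x|)_+$ and $\ell_j=2^{-4^j}$, and put $K(x)=c\sum_{j\ge1}\ell_j^{1/4}K_*(x/\ell_j)$ with $c$ chosen so that $\int K=1$. This kernel is Hölder of order $\frac18$, because $\sum\ell_j^{1/8}<\infty$.

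The modulus $\omega_*$ of $K_*$ is bounded, is at most $C\min(|t|,|t|^{1/2})$, and is asymptotic to $2^{1/2}|t|$ at zero. The $j$th term of $K$ has modulus $\omega_j(t)=c\ell_j^{3/4}\omega_*(t/\ell_j)$. By the triangle inequality,

$$|\omega(t)-\omega_j(t)|\le C|t|\sum_{i<j}\ell_i^{-1/4}+C|t|^{1/2}\sum_{i>j}\ell_i^{1/4}\le C\big(|t|\ell_j^{-1/16}+|t|^{1/2}\ell_j\big).$$

Hence both $\varepsilon_j=\ell_j$ and $\varepsilon_j=\ell_j/j$ satisfy the hypothesis of Lemma 5.1 with $\beta=\frac12$. The limits $\gamma$ are positive multiples of $\omega_*^2(t)$ and of $t^2$ respectively. By Proposition 6.1, one subsequence of $\theta_n$ has a nondegenerate nonnormal limit and another has a nondegenerate normal limit. Convergence of types excludes a nondegenerate limit for the whole sequence. ∎

## 4. Proof of Theorem 2.1

Constants $c,C>0$ do not depend on $n$, which is taken to be large. Outer expectations are understood where measurability is in doubt.

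The function $\omega$ is continuous, even, bounded, subadditive, and positive away from zero. Put $w(\delta)=\max_{|t|\le\delta}\omega(t)$ and $\beta_0=\min(\kappa/r,1)$. For $\delta$ in a bounded set,

$$c\delta\le w(\delta)\le C\delta^{\beta_0}.\tag{4.1}$$

The lower bound follows from subadditivity. For the upper bound, split the first integral in (2.8). On a large ball use (2.2) and Hölder's inequality, and outside it use (2.3).

Let $N=na^{d+2}\delta^2=a^{-2}\lambda^2\delta^2$. By (2.9), $w(\delta)\le C\lambda\delta^2$. So (4.1) yields

$$\lambda\delta\ge c,\qquad N\ge ca^{-2},\qquad a\delta\ge cn^{-1/2}.\tag{4.2}$$

By (2.9) and subadditivity, $\gamma_n(t)^{1/2}\le C(|t|^\beta+|t|)$ for all $t$.

**The mean.** The function $m_n(t)=Ef_n(t)=\int K(y)f(t-ay)dy$ converges to $f$ uniformly. By (2.5), $\nabla^2m_n\to\nabla^2f$ uniformly on a ball about $\theta$. A uniformly continuous density vanishes at infinity, so $\sup_{|t-\theta|\ge\epsilon}f(t)<f(\theta)$ for each $\epsilon>0$.

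It follows that the maximizers of $m_n$ tend to $\theta$. Since $m_n$ is strictly concave near $\theta$, there is only one, $\mu_n$. Taylor's theorem gives $EZ_n(t)\to-\frac12t\cdot At$ locally uniformly and, for some $\epsilon_0>0$,

$$EZ_n(t)\le-c|t|^2\qquad\text{when }a\delta|t|\le\epsilon_0.\tag{4.3}$$

**Consistency.** Let $\eta=n^{-D}$ with $D=r/\kappa$. By (2.2), $E\Omega_\eta(z-X_1/a)^r\le Cn^{-r}$ for every $z$. Hence

$$nE\Omega_\eta(z-X_1/a)\le C,\qquad nE\Omega_\eta(z-X_1/a)^2\le C.\tag{4.4}$$

For $z\in\eta\mathbb Z^d$, let $S_z$ and $S_z^*$ be the centered sums of $K(z-X_i/a)$ and $\Omega_\eta(z-X_i/a)$. Approximating $t/a$ by a lattice point gives

$$na^d\sup_t|f_n(t)-m_n(t)|\le\sup_z(|S_z|+|S_z^*|)+C.$$

Let $g_z(x)$ denote either $K(z-x/a)$ or $\Omega_\eta(z-x/a)$. These functions are uniformly bounded, and $nEg_z^2\le Cna^d$. If $|y-y'|_\infty<\eta/2$, then $|K(y)|+\Omega_\eta(y)\le|K(y')|+2\Omega_{2\eta}(y')$. Averaging the $r$th power of this inequality over $y'$ shows that $\sum_z|g_z(x)|^r\le C\eta^{-d}$ for all $x$.

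For $q\ge r$, the inequality of Rosenthal (1970), followed by Jensen's inequality, bounds the $q$th absolute moment of the centered sum of $g_z$ by

$$C_q\big[(nEg_z^2)^{q/2}+nE|g_z|^q\big]\le C_q(na^d)^{q/2}n^{r/2}E|g_z|^r.$$

Summing over $z$,

$$E\sup_z\Big(\frac{|S_z|+|S_z^*|}{na^d}\Big)^q\le C_q(na^d)^{-q/2}n^{r/2+Dd}.$$

By (2.6), $na^d\ge cn^{4/(d+4)}$, so the bound tends to zero when $q$ is large. Thus $\sup|f_n-f|\to_P0$, and $\theta_n\to_P\theta$.

**Finite-dimensional distributions.** Put $\xi_n=Z_n-EZ_n$, $U_i=(\mu_n-X_i)/a$, and $g_{s,t}(y)=K(y+\delta t)-K(y+\delta s)$. Then $\xi_n(t)-\xi_n(s)$ is $N^{-1}$ times the centered sum of the $g_{s,t}(U_i)$, and

$$\frac n{N^2}Eg_{s,t}(U_1)^2=\frac1{\lambda^2\delta^4}\int g_{s,t}(y)^2f(\mu_n-ay)\,dy\le f(\theta)\gamma_n(t-s).\tag{4.5}$$

Fix $s$ and $t$. For large $\rho$, (2.3) and (4.2) give

$$\frac1{\lambda^2\delta^4}\int_{|y|>\rho}g_{s,t}^2\le\frac{|t-s|^2}{\lambda^2\delta^2}\int_{|y|>\rho/2}|\nabla G|^2\le C\int_{|y|>\rho/2}|\nabla G|^2.$$

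This tends to zero as $\rho\to\infty$, uniformly in $n$. On $|y|\le\rho$, $f(\mu_n-ay)\to f(\theta)$ uniformly. So the left side of (4.5) tends to $f(\theta)\gamma(t-s)$.

Centering changes it by $n^{-1}[EZ_n(t)-EZ_n(s)]^2$, which tends to zero. Since $\xi_n(0)=0$, these variances determine all covariances. The summands are uniformly $O(1/N)=o(1)$, so Lindeberg's theorem gives the finite-dimensional distributions of $f(\theta)^{1/2}W_\gamma$ in the limit. This field has a continuous version because $\gamma$ satisfies (2.9).

**Tightness.** The following consequence of Bernstein's inequality is used (van der Vaart (1998), Lemma 19.33). If $m$ functions satisfy $|g|\le B$ and $nEg^2\le\sigma^2$, then

$$E\max_g\Big|\sum_{i=1}^n\big(g(U_i)-Eg(U_i)\big)\Big|\le C\big[\sigma\log^{1/2}(1+m)+B\log(1+m)\big].\tag{4.6}$$

Let $1\le T\le n$, $I_T=[-T,T]^d$ and $\eta_j=T2^{-2^j}$. Let $\pi_jt$ be obtained by rounding each coordinate of $t$ down to a multiple of $\eta_j$. Then $\pi_j\pi_{j+1}=\pi_j$, and the logarithm of the number of points in $\pi_jI_T$ is at most $C2^j$. Let $J$ be the least integer with $2^{2^J}\ge n^{D+2}$. Then $J\to\infty$, $2^J\le C\log n$, and $\delta\eta_J\le\eta$.

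By (4.5) and (4.6),

$$E\sup_{I_T}|\xi_n(\pi_{i+1}t)-\xi_n(\pi_it)|\le C\big(T2^{i/2-\beta2^i}+2^i/N\big).$$

For the last link, $|g_{\pi_Jt,\,t}(y)|\le\Omega_\eta(y+\delta\pi_Jt)$. Applying (4.4) and (4.6) to these finitely many majorants gives

$$E\sup_{I_T}|\xi_n(t)-\xi_n(\pi_Jt)|\le C2^J/N.$$

Adding the links and using (4.2), for $0\le j\le J$,

$$E\sup_{I_T}|\xi_n(t)-\xi_n(\pi_jt)|\le CT\sum_{i\ge j}2^{i/2-\beta2^i}+Ca^2\log n.\tag{4.7}$$

Fix $T$, let $n\to\infty$, and then let $j\to\infty$. The right side tends to zero by (2.6). Together with finite-dimensional convergence, this proves weak convergence on $I_T$ (van der Vaart (1998), Theorem 18.14).

**Localization.** The set $\pi_0I_T$ has at most $5^d$ points, and $\xi_n$ has variance at most $CT^2$ at each of them. So (4.7) with $j=0$ gives

$$E\sup_{I_T}|\xi_n|\le CT,\qquad1\le T\le n.\tag{4.8}$$

Put $t_n=(\theta_n-\mu_n)/(a\delta)$. By (1.1), $Z_n(t_n)\ge\sup Z_n-1/N\ge-1/N$.

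Suppose that $a\delta|t_n|\le\epsilon_0$ and $2^{l-1}<|t_n|\le2^l$ with $l\ge1$. Then $2^l\le n$ by (4.2), and $\xi_n(t_n)\ge c4^l$ by (4.3). By (4.8), this event has probability at most $C2^{-l}$. Therefore

$$P(|t_n|>2^L)\le P(|\theta_n-\mu_n|>\epsilon_0)+C2^{-L},$$

and $t_n$ is tight.

By Proposition 6.1, $Z$ has a unique maximizer. A tight sequence of near-maximizers of processes converging weakly on compact sets converges to the unique maximizer of a continuous limit (van der Vaart and Wellner (1996), Theorem 3.2.2). Hence $t_n\to_DM(Z)$. ∎

## 5. Proof of Theorem 2.2

Write $\bar F(R)=F\{|u|>R\}$. From (2.8),

$$w^2(1/R)\le R^{-2}v(R)+4\bar F(R).\tag{5.1}$$

**Sufficiency.** Assume (2.10). For $0<\epsilon<1$ and all large $R$,

$$\bar F(R)\le\sum_{j\ge0}\frac{v(2^{j+1}R)-v(2^jR)}{4^jR^2}\le\frac{\epsilon\,v(R)}{R^2}\sum_{j\ge0}\Big(\frac{1+\epsilon}4\Big)^j,$$

and

$$\int_{|u|\le R}|u|^4F(du)\le\epsilon^2R^2v(R)+R^2[v(R)-v(\epsilon R)].$$

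The left sides are therefore $o(R^{-2}v(R))$ and $o(R^2v(R))$ respectively. In (2.8), use $|2(1-\cos x)-x^2|\le x^4/12$ on $|u|\le R$. For each $t$ this gives

$$R^2\omega^2(t/R)=t\cdot V(R)t+o(v(R)).$$

Take $\delta=1/R_n$, which tends to zero. Then $\lambda^2\delta^4=v(R_n)/R_n^2$, so $\gamma_n(t)=t\cdot Q_nt+o(1)$.

For large $R$, (5.1) gives $w^2(1/R)\le2R^{-2}v(R)$. Also $v(2R)\le2v(R)$, so $v(R/x)\le2v(R)/x$ for $0<x\le1$. Thus

$$\gamma_n(t)\le2|t|^2\,\frac{v(R_n/|t|)}{v(R_n)}\le4|t|,\qquad0<|t|\le1,$$

which is (2.9).

Every subsequence has a further one along which $Q_n\to Q$, with $\operatorname{tr}Q=1$. Along it Theorem 2.1 applies with $W_\gamma(t)=Y\cdot t$ and $Y\sim\mathcal N(0,Q)$, so that $M(Z)=f(\theta)^{1/2}A^{-1}Y$. Since $1/(a\delta)=(na^{d+2}/v(R_n))^{1/2}$, the normal approximation follows.

**Necessity.** The first task is to match a given small scale with a sample size.

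**LEMMA 5.1.** *Assume (2.1)–(2.7) and $\lambda_n\to\infty$. Let $\varepsilon_m\to0$ satisfy $w(x\varepsilon_m)\le Cx^\beta w(\varepsilon_m)$ for $0<x\le1$ and some $\beta\in(0,1]$. After passing to a subsequence, the following hold.*

(i) *$\omega^2(\varepsilon_mt)/w^2(\varepsilon_m)\to\gamma_0(t)$ locally uniformly, and $\max_{|t|\le1}\gamma_0(t)=1$.*

(ii) *There are $n_m\uparrow\infty$, with $\lambda_{n_m}\varepsilon_m^2\ge w(\varepsilon_m)$, along which Theorem 2.1 applies with $\delta_{n_m}=\varepsilon_m$ and with $\gamma$ a positive multiple of $\gamma_0$.*

PROOF. By subadditivity and the hypothesis, the functions $\omega(\varepsilon_m\cdot)/w(\varepsilon_m)$ are equicontinuous. They vanish at zero, so the Arzelà–Ascoli theorem gives (i).

By (4.1), $\Lambda_m=w(\varepsilon_m)/\varepsilon_m^2\to\infty$. Let $n_m$ be the first $n$ with $\lambda_n\ge\Lambda_m$. By (2.7), $\lambda_{n+1}/\lambda_n$ is bounded, so $1\le\lambda_{n_m}/\Lambda_m\le C$. Pass to a subsequence on which this ratio converges and $n_m$ increases. Since

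$$\gamma_{n_m}(t)=\Big(\frac{\Lambda_m}{\lambda_{n_m}}\Big)^2\frac{\omega^2(\varepsilon_mt)}{w^2(\varepsilon_m)},$$

(ii) follows. ∎

Now assume that $\theta_n$ is asymptotically normal. Suppose Theorem 2.1 applies along some subsequence with $\gamma\not\equiv0$. By Proposition 6.1, $M(Z)$ is not constant. Along a further subsequence, another centering and scaling of $\theta_n$ has a nonconstant normal limit.

By convergence of types, $M(Z)$ is then normal. (When $d>1$, apply the univariate theorem to a linear functional that is nonconstant under both limits. This shows that the ratio of the two scalings has a finite positive limit, and the shifts are then bounded.) Proposition 6.1 now gives:

$$\text{every nonzero limit }\gamma\text{ in Theorem 2.1 is a quadratic form.}\tag{5.2}$$

If $\lambda_n\not\to\infty$, some subsequence has $\lambda_n\to\lambda_\infty\in(0,\infty)$. With $\delta=1$, (2.9) holds by (4.1), and $\gamma=\omega^2/\lambda_\infty^2$ is bounded and nonzero. This contradicts (5.2), so $\lambda_n\to\infty$.

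The condition on $v$ is obtained from scales at which (2.9) holds automatically, in the manner of Pólya peaks (Bingham, Goldie and Teugels (1987), Section 2.5). Fix $0<\beta<\beta_0$ and let $h(\varepsilon)=w(\varepsilon)\varepsilon^{-\beta}$. This function is continuous and positive, and $h(0+)=0$ by (4.1).

For each $\varepsilon>0$ choose a point $\varepsilon^*$ at which $h$ attains its maximum over $(0,\varepsilon]$. Then

$$w(x\varepsilon^*)\le x^\beta w(\varepsilon^*),\qquad0<x\le1,\tag{5.3}$$

so Lemma 5.1 applies to any sequence of such points tending to zero. By (5.2), each resulting $\gamma_0$ is a quadratic form. Consequently, as $\varepsilon\to0$,

$$\frac{w(2\varepsilon^*)}{w(\varepsilon^*)}\to2,\qquad\sup_{|t|\le2}\frac{|4\omega^2(\varepsilon^*t)-\omega^2(2\varepsilon^*t)|}{w^2(\varepsilon^*)}\to0.\tag{5.4}$$

Because $\beta<1$, the first relation gives $h(2\varepsilon^*)>h(\varepsilon^*)$ for small $\varepsilon$. By the choice of $\varepsilon^*$, this forces $2\varepsilon^*>\varepsilon$. Thus every small $\varepsilon$ lies in $[\varepsilon^*,2\varepsilon^*)$, and the second relation in (5.4) extends to all scales. Uniformly in $|t|\le1$,

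$$4\int(1-\cos\varepsilon t\cdot u)^2F(du)=4\omega^2(\varepsilon t)-\omega^2(2\varepsilon t)=o(w^2(\varepsilon)).\tag{5.5}$$

The function $x\mapsto\int_{|t|\le1}(1-\cos t\cdot x)^2dt$ is continuous, is positive for $x\ne0$, and has a positive limit at infinity. So it is bounded below by a positive constant on $|x|\ge1$. Integrating (5.5) over $t$, with $\varepsilon=1/R$, gives $\bar F(R)=o(w^2(1/R))$. By (5.1), $\bar F(R)=o(R^{-2}v(R))$. Finally,

$$0\le v(2R)-v(R)\le4R^2\bar F(R)=o(v(R)),$$

which is (2.10). ∎

**Proof of Corollary 2.3(b).** If $K\notin H^1$, then $\int|u|^2F(du)=\infty$. Fatou's lemma, applied to (2.8) along the coordinate axes, gives $w(\varepsilon)/\varepsilon\to\infty$ as $\varepsilon\to0$.

Apply Lemma 5.1 to a sequence of points $\varepsilon^*\to0$. This is permitted because (5.3) did not use normality. Along $n_m$, the variable $(\theta_n-\mu_n)/(a\delta)$ has a nonconstant limit, while

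$$(na^{d+2})^{1/2}a\delta=\lambda\delta\ge w(\delta)/\delta\to\infty.$$

If $(na^{d+2})^{1/2}(\theta_n-c_n)$ were tight, then $(\theta_n-c_n)/(a\delta)\to_P0$ along $n_m$. The limit above would then be constant, a contradiction. ∎

## 6. The functional $M$ on Gaussian fields

The result of this section does not depend on the preceding ones. It is applied above with $f(\theta)\gamma$ in place of $\gamma$. Uniqueness of maximizers under parabolic drift is known in related settings (Kim and Pollard (1990); Pimentel (2014)). A proof is included because $\gamma$ may vanish away from the origin.

**PROPOSITION 6.1.** *Let $W=W_\gamma$, where $\gamma(t)\le C|t|^{2\beta}$ for $|t|\le1$ and some $\beta\in(0,1]$. Let $A$ be positive definite. With probability one, $W(t)-\frac12t\cdot At$ has exactly one maximizer $\tau$. The law of $\tau$ is normal, possibly singular, if and only if $\gamma$ is a quadratic form. It is a point mass only if $\gamma\equiv0$.*

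PROOF. Since $\gamma^{1/2}$ is subadditive, Dudley's entropy bound (Adler and Taylor (2007), Theorem 1.3.3) gives

$$E\sup_{|t|\le T}|W(t)|\le CT,\qquad T\ge1.\tag{6.1}$$

The Borel–Cantelli lemma along $T=2^l$ shows that $W(t)=o(|t|^2)$ almost surely. Hence

$$\Phi(x)=\max_t\big[W(t)+x\cdot At-\tfrac12t\cdot At\big]$$

is finite and convex, and the maximum is attained. If $t$ attains it, then $At$ is a subgradient of $\Phi$ at $x$. So the maximizer is unique for Lebesgue-almost every $x$.

With $t=x+s$, the expression in brackets differs from

$$W(x+s)-W(x)-\tfrac12s\cdot As$$

by a term free of $s$. The law of this last process does not depend on $x$, and so neither does the probability of uniqueness. By Fubini's theorem that probability is one. The same identity shows that the maximizer for a given $x$ is distributed as $x+\tau$.

If $\gamma(t)=t\cdot Qt$, then $W(t)=Y\cdot t$ with $Y\sim\mathcal N(0,Q)$, and $\tau=A^{-1}Y$ is normal.

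For the converse, note that $e^{-y\gamma(t-s)}=E\exp\{i(2y)^{1/2}[W(t)-W(s)]\}$ is positive definite for every $y>0$. The Lévy–Khintchine formula therefore gives

$$\gamma(t)=t\cdot Qt+\gamma_1(t),\qquad\gamma_1(t)=\int(1-\cos t\cdot u)\,\Pi(du),$$

with $Q$ nonnegative definite and $\int\min(1,|u|^2)\,\Pi(du)<\infty$. By dominated convergence, $\gamma_1(t)=o(|t|^2)$ as $|t|\to\infty$.

The field $W$ is distributed as $Y\cdot t+W_1(t)$, where $Y\sim\mathcal N(0,Q)$ is independent of $W_1=W_{\gamma_1}$. Let $\tau_1$ maximize $W_1(t)-\frac12t\cdot At$. Conditioning on $Y$ and taking $x=A^{-1}Y$ above gives

$$\tau=_DA^{-1}Y+\tau_1,\qquad Y\text{ and }\tau_1\text{ independent}.\tag{6.2}$$

Suppose that $\tau$ is normal. Dividing characteristic functions in (6.2) shows that $\tau_1$ is normal too.

If $T/2<|\tau_1|\le T$, then $\sup_{|t|\le T}W_1(t)\ge cT^2$. Let $\sigma_T^2=\max_{|t|\le T}\gamma_1(t)=o(T^2)$. The Borell–TIS inequality (Adler and Taylor (2007), Theorem 2.1.1) states that this supremum exceeds its mean by $y$ with probability at most $\exp(-y^2/2\sigma_T^2)$. With (6.1) applied to $W_1$, it gives

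$$T^{-2}\log P(T/2<|\tau_1|\le T)\to-\infty.$$

No normal law other than a point mass has this property, so $\tau_1$ is constant. Since $W_1(-t)$ and $W_1(t)$ have the same law as processes, the constant is zero.

Then $W_1(t)\le\frac12t\cdot At$ almost surely for every $t$. A centered normal variable that is bounded above is zero, so $\gamma_1\equiv0$ and $\gamma$ is a quadratic form. If $\tau$ is constant, (6.2) also forces $Q=0$. ∎
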